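\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Risk}{\mathcal R}
\newcommand{\fhat}{\widehat f}
\newcommand{\Yhat}{\widehat Y}
\newcommand{\te}{\tilde\epsilon_n}

\begin{document}

\title{\bf Doubly robust deep neural networks through a birthday argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep neural networks (DNNs) used in causal inference are often trained on outcomes estimated at an earlier stage. Zhang and Bradic (2024) showed that the conditionally centered part of the first-stage error does not affect the convergence rate of such a network. We give a short proof of their theorem from first principles. The birthday bound reduces the problem, at the cost of a factor of two, to covariates taking at most $n(n+1)$ values. On such a set the networks form a finite class after rounding, and one exponential moment controls the risk. The proof uses no symmetrization, chaining, localization or pseudo-dimension, and it saves a logarithmic factor. Combined with a standard approximation theorem, it also gives their rates for multilayer perceptrons in growing dimension.
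\end{abstract}

\section{Introduction}\label{sec:intro}

Many functions of interest in causal inference are conditional means of variables that cannot be observed. The usual remedy is to estimate some nuisance functions, use them to impute an outcome, and regress that outcome on the covariates. Deep neural networks (DNNs) are a natural choice for the last step when the covariates are numerous. One then needs to know how much of the first-stage error reaches the fitted network.

\citet{ZB} answered this question. Suppose that the imputation error is $\Delta_1+\Delta_2$, where $\Delta_1$ is conditionally centered and $\Delta_2$ has mean square of order $e_n^2$. Their main result, Theorem 3.1, states that a least squares ReLU network with $L$ hidden layers and $W$ weights, fitted to $n$ observations, has squared error
\begin{equation}\label{rate:ZB}
O_p\left(\frac{WL\log W\log n}{n}+e_n^2+\epsilon_n^2\right),
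\end{equation}
where $\epsilon_n$ is the approximation error. Their results on multilayer perceptrons in growing dimension and on treatment effects rest on this bound.

The difficulty is that the weights are unrestricted. With bounded weights, the class has a finite net in the supremum norm and can be treated much like a finite class \citep{SH}. With unrestricted weights it contains arbitrarily steep ramps, and no such net exists. Following \citet{FLM}, Zhang and Bradic turn to local Rademacher complexities \citep{BBM}. Their proof combines a Talagrand-type inequality, contraction, chaining, a critical radius and $O(\log n)$ rounds of localization. \citet{vdL} gives a recent account of this method, including the problems with nuisance functions studied by \citet{FS}.

Two shorter routes are known for ordinary regression, and either could be adapted to \eqref{rate:ZB}. One uses the ratio-type deviation inequality of \citet{LBW}; see Theorem 11.4 of \citet{GKKW}, and \citet{KL} and \citet{YF} for networks. The other uses offset Rademacher complexity \citep{LRS,Duan}. Both need a symmetrization argument designed to retain a negative quadratic term. Both also need an empirical covering bound for the networks. That bound is normally imported from three further theorems: the covering bound in terms of pseudo-dimension \citep[Chapter 12]{AB}, the pseudo-dimension bound of \citet{BHLM}, and the sign pattern bound of \citet{Warren} on which the latter relies.

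In this work we change the distribution of the covariates so that the finite-class argument applies directly. The expected risk involves only $n+1$ observations, namely the sample and one test point. Draw their covariates with replacement from a random pool of size $n(n+1)$, and keep the conditional law of all other variables. With probability at least $1/2$ no member of the pool is drawn twice, and the observations then have their original law. It therefore suffices to bound the risk given the pool. Given the pool, the data are still independent, the noise is still centered, and a finite net does exist.

The ingredients have classical origins. The birthday bound is the usual comparison between sampling with and without replacement \citep{Freedman,DF}. Large auxiliary samples appear in the Vapnik--Chervonenkis bounds of \citet{Devroye} and \citet{Catoni}, which are the closest precedents we know for the pool; those proofs work with permutations of the enlarged sample. Our net comes from the layer-by-layer count of \citet{BMM} and \citet{BHLM}, applied to rounded outputs. It needs only a weak form of Warren's bound, which we prove in two paragraphs using a perturbation from the critical point method of real algebraic geometry \citep{BPR}. The exponential moment calculation is the standard one behind Bernstein's inequality. Our contribution is the reduction of nested regression to finitely supported covariates, and the resulting proof of \eqref{rate:ZB}, which invokes none of the results cited above.

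\subsection{Organization}

Section \ref{sec:msl} describes the learning problem, and Section \ref{sec:DNN} states the main theorem and its consequence for multilayer perceptrons. Section \ref{sec:TE} applies them to treatment effects, and Section \ref{sec:dis} comments on the scope of the method. All proofs are in the Supplement.

\subsection{Notation}

We write $a\lor b=\max(a,b)$ and $\sigma(a)=a\lor0$, and $a_n\asymp b_n$ when $a_n=O(b_n)$ and $b_n=O(a_n)$. The symbol $E_Z$ denotes expectation over a new observation $Z$ with all training data fixed, and $\|\cdot\|_{\infty,P_Z}$ is the corresponding essential supremum. For a probability measure $Q$, we write $Qh=\int h\,dQ$ and denote its $k$-fold product by $Q^k$. The sample average is $E_nh=n^{-1}\sum_{i=1}^nh(Z_i)$. Estimators are assumed to be measurable.

\section{Multi-stage learning}\label{sec:msl}

Let $Z_1,\dots,Z_n$ be independent copies of a random vector $Z$. It includes covariates $X\in\R^p$ with support $\X$, a subgroup indicator $R\in\{0,1\}$, and a possibly unobserved outcome $Y^\#$. The target is
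\[
f^0(x):=E(Y^\#\mid X=x,R=1).
\]
An independent sample $\mathbb S^2$ supplies an imputed outcome $\Yhat=\Yhat(Z;\mathbb S^2)$, and we put $\Yhat_i=\Yhat(Z_i;\mathbb S^2)$.

Both of the following examples use the doubly robust score
\begin{equation}\label{def:score}
\psi_A(u,v):=u(V)+\frac{A\{Y-u(V)\}}{v(V)},
\end{equation}
where $Y$ is the observed outcome, $A$ is binary, and the covariate vector $V$ contains $X$. The true nuisance functions are $u_A^0(V)=E(Y\mid V,A=1,R=1)$ and $v_A^0(V)=P(A=1\mid V,R=1)$. In each example, $\Yhat$ is obtained from $Y^\#$ by substituting estimates $(\widehat u_A,\widehat v_A)$ computed from $\mathbb S^2$.

\begin{example}[Conditional average treatment effect]\label{ex:CATE}
For a binary treatment $T$ and covariates $S$, take $X=V=S$, $R\equiv1$ and $Y^\#=\psi_T(u_T^0,v_T^0)-\psi_{1-T}(u_{1-T}^0,v_{1-T}^0)$. Under ignorability, consistency and overlap, $f^0(s)=E\{Y(1)-Y(0)\mid S=s\}$.
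\end{example}

\begin{example}[Dynamic treatment effect]\label{ex:DTE}
For two exposures $(S_1,T_1,S_2,T_2,Y)$, take $X=S_1$, $V=(S_1,S_2)$, $R=T_1$ and $Y^\#=\psi_{T_2}(u_{T_2}^0,v_{T_2}^0)$. Under the sequential versions of the same conditions, $f^0(s_1)=E\{Y(1,1)\mid S_1=s_1,T_1=1\}$. This function is an intermediate step in estimating $E\{Y(1,1)\}$.
\end{example}

\section{Doubly robust nested DNNs}\label{sec:DNN}

\subsection{Construction of DNNs}

An architecture consists of $p$ inputs, $L\geq1$ layers of hidden units, one output unit, and $W\geq1$ edges, each leading from some layer to any later one. Every edge carries a real weight, and every non-input unit carries a real bias. A unit's \emph{argument} is its bias plus the weighted sum of its incoming values. A hidden unit returns $\sigma$ of its argument, and the output unit returns its argument unchanged. The multilayer perceptron of depth $L$ and width $H$ has $H$ units in each hidden layer and exactly the edges between consecutive layers.

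Fix a constant $M>0$. Let $\F$ be the set of functions that are computed by a given architecture and satisfy $\|f\|_\infty\leq2M$. This norm may be read as a supremum over a domain containing $\X$ or as an essential supremum; by continuity, either reading gives $|f|\leq2M$ on $\X$. Define the nested DNN, its risk and the approximation error by
\begin{gather*}
\fhat\in\arg\min_{f\in\F}\ n^{-1}\sum_{i=1}^nR_i\{\Yhat_i-f(X_i)\}^2,\\
\Risk(f):=E_Z\left[R\{f(X)-f^0(X)\}^2\right],\qquad
\epsilon_n:=\inf_{f\in\F}\|f-f^0\|_\infty.
\end{gather*}
The dimension, the architecture and the law of $Z$ may all change with $n$.

\subsection{Theoretical properties}

\begin{assumption}[First-stage error]\label{cond:main}
We have $\|RY^\#\|_\infty\leq M$ and $\Yhat-Y^\#=\Delta_1+\Delta_2$, where the variables $\Delta_j=\Delta_j(Z;\mathbb S^2)$ satisfy
\[
E_Z(\Delta_1\mid X,R=1)=0\ \text{ a.s.},\qquad
\|R\Delta_1\|_{\infty,P_Z}=O_p(1),\qquad
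E_Z(\Delta_2^2\mid R=1)=O_p(e_n^2).
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption \ref{cond:main}, put $B:=3M+\|R\Delta_1\|_{\infty,P_Z}$. For every architecture and every $n\geq2$,
\begin{equation}\label{bound:main}
E\{\Risk(\fhat)\mid\mathbb S^2\}\leq12\inf_{f\in\F}\Risk(f)+32E_Z(R\Delta_2^2)+10^4B^2\,\frac{WL\log n}{n}.
\end{equation}
Consequently,
\begin{equation}\label{rate:main}
\Risk(\fhat)=O_p\left(\frac{WL\log n}{n}+e_n^2+\epsilon_n^2\right).
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the original statement]
Theorem \ref{thm:main} contains Theorem 3.1 of \citet{ZB}, which also assumes $\X\subseteq[-1,1]^p$ and $WL\log W=O(n)$. The factor $\log W$ in \eqref{rate:ZB} arises from converting a count of sign patterns into a pseudo-dimension and back. We use the count directly.
\end{remark}

We next turn to smooth targets. Write $\beta=s+\alpha$ with an integer $s\geq0$ and $\alpha\in(0,1]$. Let $\mathcal H^\beta_q(C)$ consist of the functions on $[-1,1]^q$ whose partial derivatives of order at most $s$ are bounded by $C$, and whose derivatives of order $s$ are $\alpha$-H\"older with constant $C$. For integer $\beta$, the class $\mathcal H_q^\beta(q)$ contains the unit ball of $\mathcal W^{\beta,\infty}([-1,1]^q)$ used by Zhang and Bradic.

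\begin{assumption}[Smoothness and sparsity]\label{cond:smooth}
We have $\X\subseteq[-1,1]^p$ and $p=o(n/\log^5n)$. For constants $q\geq1$ and $\beta,C>0$, there are a set $J$ of $q$ coordinates and a function $f_J^0\in\mathcal H_q^\beta(C)$ with $\|f^0(X)-f_J^0(X_J)\|_\infty\leq r_n$.
\end{assumption}

\begin{theorem}\label{thm:MLP}
Under Assumptions \ref{cond:main} and \ref{cond:smooth}, take any sequence
\begin{equation}\label{def:eps}
\te\asymp\left(\frac{\log^8n}{n}\right)^{\beta/(2\beta+2q)}\lor\left(\frac{p\log^5n}{n}\right)^{\beta/(2\beta+q)}.
\end{equation}
There is a constant $c=c(q,\beta,C)$ such that, for multilayer perceptrons with
\[
c\{1+\log(1/\te)\}\leq L=O(\log n),\qquad c\,\te^{-q/\beta}\leq H=O(\te^{-q/\beta}\log^2n),
\]
we have $\Risk(\fhat)=O_p(\te^2+r_n^2+e_n^2)$.
\end{theorem}

Cases (a) and (b) of Theorem 3.3 in \citet{ZB} are the regimes in which the first and the second term of \eqref{def:eps} dominates, respectively. In both cases their choices have $L\asymp\log n$ and $H\asymp\te^{-q/\beta}\log^2n$, so Theorem \ref{thm:MLP} gives both of their rates.

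\begin{remark}[Searching over architectures]
If $\F$ is a union over $\Lambda$ architectures with the same $L$ and $W$, we take the union of their nets in the proof. This adds $200B^2\log(\Lambda)/n$ to \eqref{bound:main}. Theorem 3.2 of \citet{ZB} searches over all architectures with $U$ units, so $\Lambda\leq U^L(U+p)^{2W}$. There $L\asymp\log n$ and $U\asymp W=O(n)$, and we recover its estimation term $W\log^3(n)/n$ whenever $\log p=O(\log^3n)$.

That theorem is stated without a condition on $p$, but some condition is necessary. Let $X$ be uniform on $\{-1,1\}^p$ with $p=n2^n$, let $R\equiv1$, and let $\Yhat=Y^\#$ be an independent uniform sign. With probability at least $1-e^{-n}$, some coordinate function $x\mapsto x_j$ fits all $n$ outcomes exactly. It is then a minimizer, and its risk is $1$ because $f^0=0$.
\end{remark}

\section{Treatment effect estimation using DNNs}\label{sec:TE}

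\begin{assumption}[Nuisance estimates]\label{cond:nuisance}
The outcome $Y$ is uniformly bounded, and $M$ is chosen so that $\|RY^\#\|_\infty\leq M$. For each score \eqref{def:score} in use, $\|1/v_A^0\|_\infty=O(1)$, both $\|\widehat u_A\|_{\infty,P_Z}$ and $\|1/\widehat v_A\|_{\infty,P_Z}$ are $O_p(1)$, and
\[
E_Z\{A(\widehat u_A-u_A^0)^2(\widehat v_A-v_A^0)^2\mid R=1\}=O_p(\delta_n^4).
\]
\end{assumption}

\begin{theorem}\label{thm:TE}
In Example \ref{ex:CATE} or \ref{ex:DTE}, under Assumptions \ref{cond:smooth} and \ref{cond:nuisance}, the multilayer perceptron of Theorem \ref{thm:MLP} satisfies $\Risk(\fhat)=O_p(\te^2+r_n^2+\delta_n^4)$.
\end{theorem}

Since $\Risk$ is convex, the rate is preserved when the two samples are exchanged and the two fits are averaged. These are the rates in Theorems 4.2 and 5.2 of \citet{ZB}. Their Theorem 5.3, on asymptotic normality, uses network theory only through the second of these rates, and we do not repeat its proof.

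\section{Discussion}\label{sec:dis}

The reduction to finite support costs little because the logarithm of the size of the net grows only logarithmically with the number of points. Passing from $n$ points to $n(n+1)$ therefore changes only a constant, and the same proof applies to any bounded class with this property. The reduction transfers a bound on the expected risk, which is enough for the $O_p$ statements above. We have not attempted to obtain exponential tail bounds or good constants.

\begin{thebibliography}{99}\small

\bibitem[Anthony and Bartlett(1999)]{AB}
M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[Bartlett et~al.(1998)]{BMM}
P.~L. Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}, 10:2159--2173, 1998.

\bibitem[Bartlett et~al.(2005)]{BBM}
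P.~L. Bartlett, O.~Bousquet and S.~Mendelson. Local Rademacher complexities. \emph{Ann. Statist.}, 33:1497--1537, 2005.

\bibitem[Bartlett et~al.(2019)]{BHLM}
P.~L. Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20(63):1--17, 2019.

\bibitem[Basu et~al.(2006)]{BPR}
S.~Basu, R.~Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem[Catoni(2004)]{Catoni}
O.~Catoni. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

\bibitem[Devroye(1982)]{Devroye}
L.~Devroye. Bounds for the uniform deviation of empirical measures. \emph{J. Multivariate Anal.}, 12:72--79, 1982.

\bibitem[Diaconis and Freedman(1980)]{DF}
P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \emph{Ann. Probab.}, 8:745--764, 1980.

\bibitem[Duan et~al.(2023)]{Duan}
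C.~Duan, Y.~Jiao, L.~Kang, X.~Lu and J.~Z. Yang. Fast excess risk rates via offset Rademacher complexity. \emph{Proc. ICML}, PMLR 202:8697--8716, 2023.

\bibitem[Farrell et~al.(2021)]{FLM}
M.~H. Farrell, T.~Liang and S.~Misra. Deep neural networks for estimation and inference. \emph{Econometrica}, 89:181--213, 2021.

\bibitem[Foster and Syrgkanis(2023)]{FS}
D.~J. Foster and V.~Syrgkanis. Orthogonal statistical learning. \emph{Ann. Statist.}, 51:879--908, 2023.

\bibitem[Freedman(1977)]{Freedman}
D.~Freedman. A remark on the difference between sampling with and without replacement. \emph{J. Amer. Statist. Assoc.}, 72:681, 1977.

\bibitem[Gy\"orfi et~al.(2002)]{GKKW}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Kohler and Langer(2021)]{KL}
M.~Kohler and S.~Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.}, 49:2231--2249, 2021.

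\bibitem[Lee et~al.(1996)]{LBW}
W.~S. Lee, P.~L. Bartlett and R.~C. Williamson. Efficient agnostic learning of neural networks with bounded fan-in. \emph{IEEE Trans. Inform. Theory}, 42:2118--2132, 1996.

\bibitem[Liang et~al.(2015)]{LRS}
T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{Proc. COLT}, 2015. arXiv:1502.06134.

\bibitem[Schmidt-Hieber(2020)]{SH}
J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48:1875--1897, 2020.

\bibitem[van der Laan(2026)]{vdL}
L.~van der Laan. A researcher's guide to empirical risk minimization. arXiv:2602.21501, 2026.

\bibitem[Warren(1968)]{Warren}
H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.

\bibitem[Yang and Fan(2026)]{YF}
Y.~Yang and J.~Fan. Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152, 2026.

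\bibitem[Zhang and Bradic(2024)]{ZB}
Y.~Zhang and J.~Bradic. Causal inference through multi-stage learning and doubly robust deep neural networks. arXiv:2407.08560, 2024.

\end{thebibliography}

\clearpage
\appendix
\renewcommand{\thetheorem}{S.\arabic{theorem}}
\begin{center}
\textbf{SUPPLEMENT TO ``DOUBLY ROBUST DEEP NEURAL NETWORKS THROUGH A BIRTHDAY ARGUMENT''}
\end{center}

Throughout the supplement, $P$ is the law of $Z$, $n\geq2$, and $m:=n(n+1)$.

\section{Proof of the results in Section \ref{sec:DNN}}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lemma:birthday}
Let $X_1',\dots,X_m'$ be independent copies of $X$, called the pool, and define the random probability measure
\[
Q:=m^{-1}\sum_{j=1}^mP(\,\cdot\mid X=X_j').
\]
Then $E(Q)=P$, and $P^{n+1}\varphi\leq2E(Q^{n+1}\varphi)$ for every measurable $\varphi\geq0$.
\end{lemma}

\begin{lemma}\label{lemma:signs}
Let $a_1,\dots,a_s$ be real polynomials on $\R^D$ of degree at most $d$, where $s,d\geq1$. As $w$ ranges over $\R^D$, there are at most $(2sd+1)^D$ different sets $\{j:a_j(w)>0\}$.
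\end{lemma}

\begin{lemma}\label{lemma:net}
Suppose that $W,L\leq n$ and that $\X_0\subseteq\X$ has at most $m$ points. There are $f_1,\dots,f_K\in\F$, with $\log K\leq42WL\log n$, such that every $f\in\F$ satisfies $\max_{x\in\X_0}|f(x)-f_j(x)|\leq4M/n$ for some $j$.
\end{lemma}

\subsection{Proof of the auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{lemma:birthday}]
The first claim is the tower rule. For the second, draw labels $I_0,\dots,I_n$ uniformly from $\{1,\dots,m\}$, independently of each other and of the pool. Then draw each $Z_i$ independently from $P(\,\cdot\mid X=X'_{I_i})$. Given only the pool, $(Z_0,\dots,Z_n)$ has law $Q^{n+1}$. Given only the labels, it has law $P^{n+1}$ whenever the labels are distinct. This happens with probability at least $1-\binom{n+1}{2}/m=1/2$. Hence
\[
E(Q^{n+1}\varphi)=E\varphi(Z_0,\dots,Z_n)\geq\tfrac12P^{n+1}\varphi.\qedhere
\]
\end{proof}

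\begin{proof}[Proof of Lemma \ref{lemma:signs}]
Choose one point $w$ for each set that occurs, and choose $\eta>0$ smaller than every positive value of the $a_j$ at these points. The polynomial $\Phi:=\prod_j(a_j-\eta)$ has degree at most $k:=sd$ and is nonzero at the chosen points. For small $\tau>0$, the function
\[
G(w):=\Phi(w)^2-\tau\sum_{i=1}^Dw_i^{2k+2}
\]
is therefore positive at all of them. The set $\{G>0\}$ is open and bounded, and no $a_j-\eta$ vanishes on it, so the chosen points lie in different connected components. Since $G=0$ on the boundary of each component, $G$ has a local maximum inside each. We thus obtain a finite set $\mathcal C$ of distinct critical points of $G$, one for each chosen point.

On $\mathcal C$ we have $(2k+2)\tau w_i^{2k+1}=\partial_i(\Phi^2)$, and the right side has degree less than $2k$. So any monomial with an exponent above $2k$ agrees on $\mathcal C$ with a polynomial of smaller total degree. By induction, every polynomial agrees on $\mathcal C$ with a linear combination of the $(2k+1)^D$ monomials whose exponents are all at most $2k$. Every real function on a finite set is the restriction of a polynomial, so comparing dimensions gives $|\mathcal C|\leq(2k+1)^D$.
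\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:net}]
Discard the hidden units with no outgoing edge. At most $W$ hidden units remain, so the network $f_w$ is described by a vector $w\in\R^D$ of weights and biases with $D\leq2W+1\leq3W$.

We partition $\R^D$ in $L+1$ rounds. Before round $l$, the following holds on each cell: for every $x\in\X_0$, the argument of every unit in layer $l$ is a polynomial in $w$ of degree at most $l$. For $l=1$ this is true with a single cell. In round $l\leq L$, split each cell according to which of these polynomials are positive. On a new cell, every unit in layers $1,\dots,l$ returns either a fixed polynomial of degree at most $l$ or zero, so the property holds for $l+1$. In round $L+1$, split each cell according to which of the polynomials
\[
f_w(x)+2M-4Mk/n,\qquad x\in\X_0,\quad k=1,\dots,n,
\]
are positive.

Each split involves at most $mn$ polynomials of degree at most $n+1$. By Lemma \ref{lemma:signs}, it produces at most $(2m^2+1)^D\leq n^{7D}\leq n^{21W}$ pieces. The final number of cells is thus at most $n^{21W(L+1)}\leq n^{42WL}$. From each cell that represents some member of $\F$, select one such member. At each $x\in\X_0$, two members of $\F$ from the same cell take values in the same one of the $n$ equal subintervals of $[-2M,2M]$.
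\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition on $\mathbb S^2$. We may assume that the right side of \eqref{bound:main} is finite. We may also assume $W,L\leq n$, since $\Risk(\fhat)\leq9M^2\leq B^2$ in any case. Define the following functions of $Z$:
\[
\xi:=R\{Y^\#-f^0(X)+\Delta_1\},\quad \zeta:=R\Delta_2,\quad g_f:=R\{f(X)-f^0(X)\},\quad h_f:=g_f^2-4\xi g_f.
\]
Almost surely, $E_Z(\xi\mid X)=0$, $|\xi|\leq B$, and $|g_f|\leq B$ for all $f\in\F$.

\emph{Step 1: the basic inequality.} Fix $\bar f\in\F$. Reset $\fhat$ to $\bar f$ on any sample where it is undefined or has larger empirical loss than $\bar f$. This changes $\fhat$ only on a $P^n$-null set. We have $R\{\Yhat-f(X)\}^2=(\xi+\zeta-g_f)^2$ and $|4\zeta g_f|\leq g_f^2+4\zeta^2$, so
\[
h_f-4\zeta^2\leq2R\{\Yhat-f(X)\}^2-2(\xi+\zeta)^2\leq3g_f^2-4\xi g_f+4\zeta^2.
\]
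Average the left inequality at $\fhat$ and the right one at $\bar f$. For every sample, we obtain
\begin{equation}\label{bound:basic}
E_nh_{\fhat}\leq E_n\left(3g_{\bar f}^2-4\xi g_{\bar f}+8\zeta^2\right).
\end{equation}

\emph{Step 2: finitely many covariate values.} Fix the pool and the measure $Q$ of Lemma \ref{lemma:birthday}, and write $E_Q$ for expectation over a sample with law $Q^n$. The measure $Q$ retains the conditional law of $Z$ given $X$. Hence, for almost every pool, its points lie in $\X$, we have $Q\zeta^2<\infty$, and the three almost sure properties above hold under $Q$. Since $\xi g_f=\xi\{f(X)-f^0(X)\}$, it follows that
\[
Q(\xi g_f)=0,\qquad Qh_f=Qg_f^2,\qquad |h_f|\leq5B|g_f|\leq5B^2.
\]
Put $\lambda:=1/(50B^2)$. As $e^{-t}\leq1-t+t^2$ for $|t|\leq1$,
\[
Qe^{-\lambda h_f}\leq1-\lambda Qh_f+25\lambda^2B^2Qh_f=1-\tfrac\lambda2Qh_f\leq e^{-\lambda Qh_f/2}.
\]
By independence, $\Gamma_f:=Qh_f-2E_nh_f$ satisfies $E_Q\exp(n\lambda\Gamma_f/2)\leq1$ for each fixed $f\in\F$.

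Let $f_1,\dots,f_K$ be the net of Lemma \ref{lemma:net} on the pool. It does not depend on the sample, so Jensen's inequality gives
\[
E_Q\max_j\Gamma_{f_j}\leq\frac{2}{n\lambda}\log\sum_{j=1}^KE_Q\exp(n\lambda\Gamma_{f_j}/2)\leq\frac{100B^2\log K}{n}.
\]
If $f_j$ is within $4M/n$ of $f$ on the pool, then $|h_f-h_{f_j}|\leq6B|g_f-g_{f_j}|\leq8B^2/n$. Therefore $\Gamma_{\fhat}\leq\max_j\Gamma_{f_j}+24B^2/n$. Combining this with $Qg_{\fhat}^2=2E_nh_{\fhat}+\Gamma_{\fhat}$ and \eqref{bound:basic},
\begin{equation}\label{bound:Q}
E_Q\big(Qg_{\fhat}^2\big)\leq6Qg_{\bar f}^2+16Q\zeta^2+\frac{B^2(100\log K+24)}{n}.
\end{equation}
The last term is at most $5000B^2WL\log(n)/n$ for every pool.

\emph{Step 3: the original distribution.} Let $\varphi(Z_0,\dots,Z_n):=g_{\fhat}^2(Z_0)$, where $\fhat$ is fitted to $Z_1,\dots,Z_n$. The left side of \eqref{bound:Q} is $Q^{n+1}\varphi$, and the left side of \eqref{bound:main} is $P^{n+1}\varphi$. Averaging \eqref{bound:Q} over the pool and applying Lemma \ref{lemma:birthday},
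\[
P^{n+1}\varphi\leq12Pg_{\bar f}^2+32P\zeta^2+10^4B^2\,\frac{WL\log n}{n}.
\]
Since $Pg_{\bar f}^2=\Risk(\bar f)$ and $\bar f$ was arbitrary, \eqref{bound:main} follows.

Finally, let $V_n$ be the right side of \eqref{bound:main}. By Markov's inequality given $\mathbb S^2$, the event $\Risk(\fhat)>tV_n$ has probability at most $1/t$. Moreover, $\inf_f\Risk(f)\leq\epsilon_n^2$, $E_Z(R\Delta_2^2)=O_p(e_n^2)$ and $B=O_p(1)$. This proves \eqref{rate:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MLP}]
We use one published result, Theorem 5 of \citet{SH}, rescaled from $[0,1]^q$ to $[-1,1]^q$. It provides constants $N_0$ and $C_1$, depending only on $(q,\beta,C)$, with the following property. For all integers $k\geq1$ and $N\geq N_0$, every function in $\mathcal H_q^\beta(C)$ is within uniform distance $C_1(N2^{-k}+N^{-\beta/q})$ of a multilayer perceptron of depth $8+(k+5)\{1+\lceil\log_2(q\lor\beta)\rceil\}$ and width $6(q+\lceil\beta\rceil)N$.

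Since $\te\to0$, for large $n$ we may take $N=\lceil(2C_1/\te)^{q/\beta}\rceil$ and $k=\lceil(1+\beta/q)\log_2N\rceil$. This approximates $f_J^0$ within $\te$. Add one layer that clips the output to $[-M,M]$ through $t\mapsto\sigma(t+M)-\sigma(t-M)-M$. Clipping does not increase the risk, because $|Rf^0(X)|\leq M$ almost surely. For a suitable $c$, the resulting network has depth at most $L$ and width at most $H$. Give zero weight to the unused inputs and units, and copy the two nonnegative clipping units through any remaining layers. We obtain $\bar f\in\F$ with $\Risk(\bar f)\leq(\te+r_n)^2$.

The architecture has $W=pH+(L-1)H^2+H$ edges. By \eqref{def:eps}, $\log^8(n)/n=O(\te^{2+2q/\beta})$ and $p\log^5(n)/n=O(\te^{2+q/\beta})$. Hence
\[
\frac{WL\log n}{n}=O\left(\frac{\te^{-2q/\beta}\log^7n+p\,\te^{-q/\beta}\log^4n}{n}\right)=O(\te^2).
\]
The claim follows from \eqref{bound:main} and Markov's inequality, as before.
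\end{proof}

\section{Proof of the results in Section \ref{sec:TE}}

\begin{proof}[Proof of Theorem \ref{thm:TE}]
Set $\Delta_2:=E_Z(\Yhat-Y^\#\mid V,R=1)$ and $\Delta_1:=\Yhat-Y^\#-\Delta_2$. Since $V$ contains $X$, we have $E_Z(\Delta_1\mid X,R=1)=0$. Assumption \ref{cond:nuisance} gives $\|R\Delta_1\|_{\infty,P_Z}=O_p(1)$. For each score,
\[
E_Z\{\psi_A(\widehat u_A,\widehat v_A)-\psi_A(u_A^0,v_A^0)\mid V,R=1\}=\frac{(\widehat u_A-u_A^0)(\widehat v_A-v_A^0)}{\widehat v_A}.
\]
Given $R=1$, the mean square of this expression is at most
\[
\|1/\widehat v_A\|_{\infty,P_Z}^2\,\|1/v_A^0\|_\infty\,E_Z\{A(\widehat u_A-u_A^0)^2(\widehat v_A-v_A^0)^2\mid R=1\}=O_p(\delta_n^4).
\]
The variable $\Delta_2$ is a difference of two such expressions in Example \ref{ex:CATE} and a single one in Example \ref{ex:DTE}. Thus Assumption \ref{cond:main} holds with $e_n=\delta_n^2$, and Theorem \ref{thm:MLP} applies.
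\end{proof}

\end{document}
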